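# Sparse PCA on the Stiefel Manifold with More Components than the Rank of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—In ordinary principal component analysis (PCA), components beyond the rank of the data carry no information. We ask what they do in $\ell_1$-penalized sparse PCA on the Stiefel manifold, and we obtain two sharp answers. First, they can be real. If the true loadings are $m$ disjoint flat blocks of $s$ features, the global minimizer recovers all of them exactly from $n$ noiseless Gaussian samples as long as $m/n^2$ stays below $\frac{2}{\pi}\cdot\frac{\sqrt s+1}{\sqrt s-1}$. Above this threshold even approximate recovery fails, for every penalty. Second, they can be harmless. If a fixed number of true loadings have Gaussian amplitudes on $k$ features, then fitting any number $r=o(k)$ of components still recovers each true loading, and the other components carry no signal. The range $r=o(k)$ is optimal.

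**Index Terms**—Sparse principal component analysis, Stiefel manifold, redundant components, phase transition

## 1 Introduction

PCA of $n$ samples produces at most $n$ informative components. Sparse PCA (SPCA) need not obey this limit, because many sparse loadings may span the data more cheaply than a few dense ones. Given data $X\in\mathbb R^{n\times d}$ and $\lambda>0$, the direct formulation [8], [16] is

$$\min_{V\in\mathbb R^{d\times r},\ V^{\mathsf T}V=I}\ \Phi_\lambda(V)=\tfrac12L(V)+\lambda\|V\|_1,\qquad L(V)=\|X-XVV^{\mathsf T}\|_F^2. \tag{1}$$

Tan et al. [16] point out a difficulty with (1). Every column of $V$ has unit length, so when $r$ is too large, a redundant component weighs as much in the penalty as a true one. Their two-stage method therefore weights each column $v_i$ by $\sigma_i=\|Xv_i\|_2$ before selecting features.

This remedy presumes that a solution splits into true and redundant columns. However, $L$ depends only on the span of $V$, so the solution is free to spread the signal over all $r$ columns. We therefore ask: *what do the components beyond the rank of the data do, and how many of them can be real?*

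The contributions are as follows.

- We show that (1) can exactly recover a number of loadings that is quadratic in the number of samples, and we find the threshold constant (Theorem 1).
- We show that redundant components do stay redundant when the loadings have Gaussian amplitudes, for an optimal range of $r$ (Theorem 2). This gives a guarantee for the feature score of [16] (Corollary 1).
- We show that the quadratic limit is caused by the penalty $\|V\|_1$. The standard convex relaxation does not have it (Proposition 2).

All results concern global minimizers. Section 2 reviews related work and Section 3 fixes notation. Section 4 states the results, Section 5 examines their limits, and Section 6 concludes. The main proofs are in the appendices.

## 2 Related Studies

Algorithms for (1) include the ADMM of Tan et al. [16] and the proximal gradient method of Chen et al. [5]. Del Pia and Zhou [6] studied the complexity of a cardinality-constrained version with fixed rank and a fixed number of components.

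Statistical theory mostly treats a principal subspace whose dimension equals the fitted one, as in Ma [11], Vu and Lei [20], and Vu et al. [19]. Lei and Vu [10] gave predictive guarantees for a convex relaxation without a correct model. These works do not describe the individual columns of a minimizer of (1) when $r$ exceeds the rank.

Individual loadings can be identified by rotation. Rohe and Zeng [13] proved this for Varimax, and Chen and Rohe [4] built an SPCA method on rotation. In dictionary learning, $\ell_1$ criteria identify a square dictionary locally [7], [21], and an orthogonal one globally for Bernoulli–Gaussian coefficients [1]. The latter is the closest counterpart of Theorem 2 when $r$ is correct. Sulam et al. [15] studied learning with too many atoms and bounded the recovery error by the risk. We know of no earlier recovery theorem for (1) beyond the rank.

Our main tool concerns sections of the cube. Vaaler [17] bounded their volume from below, and Ball and Pajor [3] extended this to intersections of slabs. Karasev [9] and Zwierzyński [22] treated surface area. The volume bound and Urysohn's inequality give our inequality (4) with an asymptotic loss of $\sqrt e$, which would miss the threshold by a factor $e$. We therefore prove the sharp weighted form that we need. The proof borrows the idea of running the Gaussian isoperimetric profile along a heat flow from Bakry and Ledoux [2], and it uses a case of Rotfel'd's trace inequality [14].

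## 3 Notations

We write $|x|$ for the Euclidean norm. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and entrywise $\ell_1$ norms. The $j$th row of $M$, viewed as a column vector, is $M_j$. A *frame* is a matrix with orthonormal columns, and the columns of $V$ are $v_i$. The letter $Q$ always denotes a signed permutation matrix. The vector $g$ is standard Gaussian, and $\kappa=\sqrt{2/\pi}$. "With high probability" means with probability tending to one.

For $B$ of full column rank, let

$$h_B(x)=\max\{\langle x,y\rangle:\|By\|_\infty\le1\},\qquad\text{so that}\qquad h_B(B^{\mathsf T}u)\le\|u\|_1. \tag{2}$$

## 4 SPCA Beyond the Rank of the Data

### 4.1 A Bound for All Data

Let $\kappa_n=\sqrt n\,\mathbb E|\xi_1|$, where $\xi$ is uniform on the unit sphere of $\mathbb R^n$. Then $\kappa_n\to\kappa$.

**Proposition 1.** *Let $X$ have rank at most $n$ and vanish outside $k$ columns, and let $n\le r\le k$. For every $\lambda>0$, every minimizer of (1) satisfies*
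$$\|V\|_1\le r-n+\kappa_n\,n\sqrt{k-r+n}.$$

*Proof.* Take the coordinate vectors of $r-n$ of the $k$ features. On the other $k'=k-r+n$ features, choose a frame $W\in\mathbb R^{k'\times n}$ whose span contains the restricted rows of $X$. For a Haar orthogonal matrix $O$,
$$\mathbb E\|WO\|_1=\kappa_n\sqrt n\sum_j|W_j|\le\kappa_n n\sqrt{k'}.$$
Hence some frame with $L=0$ obeys the bound, and a minimizer cannot have a larger $\ell_1$ norm. ∎

The next theorem shows that, at the threshold, no frame does asymptotically better than this simple one.

### 4.2 Exact Recovery with More Components than Samples

Fix an integer $s\ge2$ and let $d\ge ms$. Divide the first $ms$ features into $m$ blocks of size $s$. Let $u_l$ equal $1/\sqrt s$ on block $l$ and zero elsewhere, and put $U=[u_1,\dots,u_m]$. For $s=10$ these are the loadings in the synthetic experiments of [16]. Let
$$X=ZU^{\mathsf T},$$
where $Z\in\mathbb R^{n\times m}$ has independent $N(0,1)$ entries. We fit $r=m$ components. Define
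$$\alpha_*=\frac2\pi\cdot\frac{\sqrt s+1}{\sqrt s-1}.$$

**Theorem 1.** *(Sharp quadratic threshold) Let $n\to\infty$ and $m/n^2\to\alpha$.*

*(i) If $0\le\alpha<\alpha_*$, there is $c>0$ such that, with high probability, for all $0<\lambda\le cn$ the minimizers of (1) are exactly the matrices $UQ$.*

*(ii) If $0<\alpha<\alpha_*$ and $\varepsilon>0$, there is $c>0$ such that the following holds with high probability. For every perturbation $\Xi$ with $\|\Xi\|_F\le c\sqrt{nm}$, every minimizer for the data $X+\Xi$ and $\lambda=cn$ satisfies $\min_Q\|V-UQ\|_F^2\le\varepsilon m$.*

*(iii) If $\alpha>\alpha_*$, there is $\varepsilon>0$ such that the following holds for large $n$. For every $n\times d$ data matrix vanishing outside the first $ms$ columns and every $\lambda>0$, every minimizer satisfies $\min_Q\|V-UQ\|_F^2\ge\varepsilon m$.*

The proof is in Appendix B. For $s=10$ the threshold is about $1.23\,n^2$ components. Since $\|X\|_F\sim\sqrt{nm}$, part (ii) allows arbitrary noise of small constant relative size.

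### 4.3 Redundant Components

We now fix the number $q$ of true components. Let $D$ be a random nonnegative diagonal $q\times q$ matrix with
$$\mathbb ED^2=I,\qquad \mathbb P(D_{ii}\ne D_{ll})>0\quad(i\neq l).$$
Let $a_1,\dots,a_k$ be independent copies of $Dg$, with $D$ independent of $g$. The loading matrix $A\in\mathbb R^{d\times q}$ has rows $a_j/\sqrt k$ for $j\le k$ and zero rows afterwards. Thus $A^{\mathsf T}A\to I$. The model includes disjoint supports, and Bernoulli–Gaussian loadings of any density in $(0,1)$.

Fix $\sigma_0\ge0$ and $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_q)\succ0$. For any data matrix $X$, write
$$X^{\mathsf T}X=\Sigma+E,\qquad \Sigma=\sigma_0^2I+A\Theta A^{\mathsf T},\qquad \omega=\max_{|v|=1}\frac{|v^{\mathsf T}Ev|}{\|v\|_1}.$$

**Theorem 2.** *(Redundant components stay redundant) Let $k\to\infty$, $q\le r=o(k)$ and $\lambda\sqrt k\to0$. Suppose $(1+r/\sqrt k)\,\omega/\lambda\to0$ in probability. Then every minimizer of (1), after a signed permutation of its columns, satisfies the following in probability.*

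*(i) For $i\le q$: $\ |v_i-Ae_i|\to0$, $\ \|v_i-Ae_i\|_1=o(\sqrt k)$, and $\sigma_i^2\to\sigma_0^2+\theta_i$.*

*(ii) $\sum_{i>q}|A^{\mathsf T}v_i|^2\to0$, $\ \sum_{i>q}(\|v_i\|_1-1)=o(\sqrt k)$, and $\sigma_i^2\to\sigma_0^2$ uniformly over $i>q$.*

If the rows of $\sqrt nX$ are independent $N(0,\Sigma)$ samples, then $\omega=O_P(\sqrt{\log d/n}+\sqrt d/n)$. So for $r=O(\sqrt k)$, a suitable $\lambda$ exists once $n\gg k\log d+\sqrt{kd}$.

The two-stage method of [16] keeps the $K$ features with the largest scores $\mathrm{sc}_j=\sum_i\sigma_i|V_{ji}|$.

**Corollary 1.** *In Theorem 2, let $r=o(\sqrt k)$ and let $K$ be the number of nonzero rows of $A$. Then only $o_P(k)$ of the $K$ selected features correspond to zero rows.*

These statements are proved in Appendix C.

### 4.4 The Inequality Behind Both Theorems

For a frame $B$, put $\Delta(B)=\sum_l|B_l|^2(1-|B_l|^2)\ge0$. Let $B^S$ consist of the columns of $B$ indexed by $S$. For a nonnegative diagonal matrix $D$, let $\mathcal S(D)$ be the family of nonempty sets $\{i:D_{ii}>t\}$ with $t\ge0$.

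**Lemma 1.** *For every frame $B\in\mathbb R^{N\times q}$ and every fixed nonnegative diagonal $D$,*
$$\mathbb E\,h_B(Dg)\ge\kappa\operatorname{tr}D+\sum_{S\in\mathcal S(D)}c_S(D)\,\Delta(B^S), \tag{3}$$
*where $c_S(D)>0$ is measurable in $D$ and independent of $B$ and $N$. Moreover, every $B\in\mathbb R^{N\times q}$ of rank $q$ satisfies*
$$\mathbb E\,h_B(g)\ge\kappa\,q^{3/2}/\|B\|_F. \tag{4}$$

The proof is in Appendix A. To see how the lemma is used, suppose $A=VB$. By (2), row $j$ of $V$ costs at least $h_B(A_j)$. Since $\mathbb E\|Dg\|_1=\kappa\operatorname{tr}D$, inequality (3) says that extra columns cannot lower the average cost of a Gaussian row.

## 5 Comparisons and Limits

### 5.1 Comparison with the Convex Relaxation

The Fantope relaxation [19] minimizes $\frac12(\|X\|_F^2-\langle X^{\mathsf T}X,P\rangle)+\lambda\|P\|_1$ over $0\preceq P\preceq I$ with $\operatorname{tr}P=m$.

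**Proposition 2.** *In the model of Section 4.2, let $\log m=o(n)$ and $\lambda=n/(4s)$. With high probability, the relaxation has the unique solution $UU^{\mathsf T}$.*

*Proof.* With high probability, all entries of $Z^{\mathsf T}Z-nI$ have modulus at most $n/4$. Let $\delta=\sum_l(1-u_l^{\mathsf T}Pu_l)$, a sum of nonnegative terms. Let $b$ be the $\ell_1$ mass of $P$ outside the $m$ diagonal blocks. Then
$$\|P\|_1\ge b+s(m-\delta),\qquad \|X\|_F^2-\langle X^{\mathsf T}X,P\rangle\ge\frac{3n\delta}{4}-\frac{nb}{4s}.$$
The objective therefore exceeds its value at $UU^{\mathsf T}$ by at least $n\delta/8$. If $\delta=0$, then $PU=U$, and the trace constraint gives $P=UU^{\mathsf T}$. ∎

### 5.2 The Hypotheses of Theorem 2

In both examples below, $E=0$.

**The range of $r$ is optimal.** Let $r/k\to\beta\in(0,1)$. The frame $V_0$ of Appendix C captures all the signal, and $\|V_0\|_1=r+(\sqrt{1-\beta}+o(1))\|A\|_1$. Conclusion (i) would force $\|V\|_1\ge r+(1-o(1))\|A\|_1$, so it fails for every $\lambda>0$.

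**Some condition on the amplitudes is needed.** Take three blocks with $s\to\infty$, and let the columns of $A$ be an orthonormal basis of $\{Uw:w_1+w_2+w_3=0\}$. The $\ell_1$ norm of a rotated basis is concave in the angle between the points where a block vanishes. Its minimum is therefore attained at $(1,-1,0)/\sqrt2$, $(1,1,-2)/\sqrt6$, and it exceeds $3.04\sqrt s$. But $U$ captures all the signal with $\|U\|_1=3\sqrt s$. For $r=3$, no two columns of a minimizer approach an orthonormal basis of the principal plane.

## 6 Conclusions

Components beyond the rank of the data behave in two different ways in (1). For flat blocks they recover real structure, up to a threshold of $\alpha_*n^2$ components. For a fixed number of loadings with Gaussian amplitudes they carry no signal, which justifies weighting them by $\sigma_i$. We have not shown that ADMM, or any other local method, reaches these global minimizers.

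## Appendix A: Proof of Lemma 1

Let $\varphi$ be the standard normal density. Define $J$ on $[-1,1]$ by $J\big(\int_{-z}^z\varphi\big)=2\varphi(z)$ and $J(\pm1)=0$. Then $J(0)=\kappa$, $J'=-z$ and $J''=-1/J$. Put $\psi=\kappa-J$. Thus $\psi''=1/J\ge1/\kappa$, $\ \psi(\xi)\ge\xi^2/(2\kappa)$, and $\psi'(\xi)\to\pm\infty$ as $\xi\to\pm1$.

Order the diagonal of $D$ as $t_1\ge\dots\ge t_q\ge t_{q+1}=0$, and identify $\mathbb R^j$ with the first $j$ coordinates. Let $\Psi(y)=\sum_l\psi((By)_l)$. For $x\in\mathbb R^j$ and $t\ge0$, define
$$G_j(t,x)=\max\{\langle x,y\rangle+t(j\kappa-\Psi(y)):\ y\in\mathbb R^j,\ \|By\|_\infty\le1\}.$$
For $t\in[t_{j+1},t_j]$, put
$$x_t=\big(\sqrt{t_i^2-t^2}\,g_i\big)_{i\le j},\qquad f_j(t)=\mathbb E\,G_j(t,x_t),\qquad f_0=0.$$
Each $f_j$ is continuous, and $f_q(0)=\mathbb Eh_B(Dg)$. At $t=t_j$ we have $x_t\in\mathbb R^{j-1}$. Restricting $y$ to that subspace gives
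$$f_j(t_j)\ge\kappa t_j+f_{j-1}(t_j). \tag{5}$$

Fix $t\in(t_{j+1},t_j)$, and let $b_l$ be the rows of $B^{\{1,\dots,j\}}$. The maximizer $y$ is interior, because $\psi'$ blows up at $\pm1$. It solves $t\nabla\Psi(y)=x$, with the gradient taken in $\mathbb R^j$. Write $J_l$ and $\psi_l$ for the values of $J$ and $\psi$ at $\langle b_l,y\rangle$, and let
$$H=\nabla^2\Psi(y)=\sum_l b_lb_l^{\mathsf T}/J_l\succeq I/\kappa.$$
Then $G_j$ is smooth, with $\partial_tG_j=j\kappa-\Psi(y)$, $\nabla_xG_j=y$ and $\nabla_x^2G_j=H^{-1}/t$. All three are bounded in $x$. Gaussian integration by parts gives
$$-f_j'(t)=\mathbb E\big[\operatorname{tr}H^{-1}-j\kappa+\Psi(y)\big].$$

Since $\sum_lb_lb_l^{\mathsf T}=I$, we have $\kappa H=I+\Gamma^{\mathsf T}\Gamma$, where $\Gamma$ has rows $\sqrt{\psi_l/J_l}\,b_l$. A positive definite $M$ satisfies $(M^{-1})_{ll}\ge1/M_{ll}$. Hence
$$j-\operatorname{tr}(I+\Gamma^{\mathsf T}\Gamma)^{-1}=N-\operatorname{tr}(I+\Gamma\Gamma^{\mathsf T})^{-1}\le\sum_l\frac{\psi_l|b_l|^2}{J_l+\psi_l|b_l|^2}.$$
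Using $J_l+\psi_l=\kappa$ and $|b_l|\le1$, we obtain
$$\operatorname{tr}H^{-1}-j\kappa+\Psi(y)\ \ge\ \sum_l\frac{\psi_lJ_l(1-|b_l|^2)}{J_l+\psi_l|b_l|^2}\ \ge\ \frac1\kappa\sum_l\psi_lJ_l(1-|b_l|^2)\ \ge\ 0. \tag{6}$$

On the ball $|y|\le1/2$ we have $I/\kappa\preceq H\preceq I/J(1/2)$. There the diffeomorphism $y\mapsto t\nabla\Psi(y)$ is bounded by $t/(2J(1/2))$ and has Jacobian at least $(t/\kappa)^j$. So on this ball, the density of the random maximizer is bounded below by a positive continuous function of $(t,D)$ alone. On the same ball, $\psi_lJ_l\ge J(1/2)\langle b_l,y\rangle^2/(2\kappa)$.

Integrating (6) over the ball gives
$$-f_j'(t)\ge c(j,t,D)\,\Delta(B^{\{1,\dots,j\}}),$$
with $c$ positive and continuous. Integrating in $t$ and summing over $j$ with (5) proves (3).

For (4), take a singular value decomposition $B=W\Lambda O^{\mathsf T}$. Then $h_B(x)=h_W(\Lambda^{-1}O^{\mathsf T}x)$, so
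$$\mathbb Eh_B(g)\ge\kappa\operatorname{tr}\Lambda^{-1}\ge\kappa q^2/\operatorname{tr}\Lambda\ge\kappa q^{3/2}/\|B\|_F.\qquad∎$$

## Appendix B: Proof of Theorem 1

### B.1 Failure Above the Threshold

Apply Proposition 1 with $k=ms$ and $r=m$. It gives
$$\|V\|_1/m\le1+\kappa\sqrt{(s-1)/\alpha}+o(1).$$
The limit of the right side is below $\sqrt s$ exactly when $\alpha>\alpha_*$. Since
$$\|V-UQ\|_F^2=2m-2\langle V,UQ\rangle\ge2m-2\|V\|_1/\sqrt s,$$
part (iii) follows.

From now on $\alpha<\alpha_*$ and $n$ is large. Constants $C$ depend only on $s$ and $\alpha$. For a frame $V\in\mathbb R^{d\times m}$, put $w_i=U^{\mathsf T}v_i$. Then
$$Xv_i=Zw_i,\qquad |w_i|\le1,\qquad \sqrt s\,\|w_i\|_1\le\|v_i\|_1.$$

### B.2 Gaussian Estimates

The following hold with high probability.

- **(Z1)** All entries of $Z^{\mathsf T}Z-nI$ have modulus at most $\mu=C\sqrt{n\log n}$.
- **(Z2)** If $|w|\le1$ and $\|w\|_1\le t$ with $1\le t\le n$, then $|Zw|^2\le C(n+t^2\log(en/t))$.
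- **(Z3)** $\|Z\|\le\sqrt m+2\sqrt n$, and $\|Z^{\mathsf T}x\|_4\le C\sqrt n$ for all unit vectors $x$.

Estimate (Z1) follows from Bernstein's inequality and a union bound. For the others, let $\mathcal T$ be a subset of the Euclidean unit ball. The Chevet–Gordon inequality and Gaussian concentration [18] give, with probability at least $1-e^{-n/2}$,
$$\sup_{w\in\mathcal T}|Zw|\le2\sqrt n+\mathbb E\sup_{w\in\mathcal T}\langle g,w\rangle.$$
The unit balls of $\ell_2$ and $\ell_{4/3}$ yield (Z3), since $\mathbb E\|g\|_4\le(3m)^{1/4}$. For the set in (Z2), soft thresholding $g$ at level $z$ bounds the expectation by $zt+\sqrt m\,e^{-z^2/4}$. Take $z=2\sqrt{\log(en/t)}$ and a union bound over integers $t\le n$.

### B.3 A Uniform Version of Lemma 1

Let $\tau=n^{1/8}$ and fix $\delta\in(0,1)$. Define
$$\mathcal B=\{B\in\mathbb R^{\lceil2\sqrt s\,m/\tau\rceil\times n}:\|B\|_F^2\le n\},\qquad \mathcal M=\{M\in\mathbb R^{ms\times m}:\|M\|\le1,\ \|M\|_1\le3\tau m\}.$$
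Let $\tilde h_B$ be the function (2) for $B$ stacked on $\delta I_n$. It is $(\sqrt n/\delta)$-Lipschitz and satisfies $\tilde h_B(B^{\mathsf T}u)\le\|u\|_1$. By (4), $\mathbb E\tilde h_B(g)\ge(1-\delta)\kappa n$ for $B\in\mathcal B$.

**Lemma 2.** *Let $\alpha>0$. With high probability, all $B\in\mathcal B$ and $M\in\mathcal M$ satisfy*
$$\sum_j\tilde h_B(ZM_j)\ge\kappa n\sum_j|M_j|-C\delta nm. \tag{7}$$

*Proof.* Fix $(B,M)$. The left side has mean at least $(1-\delta)\kappa n\sum_j|M_j|$, and $\sum_j|M_j|\le m\sqrt s$. It is $(\sqrt{nms}/\delta)$-Lipschitz in $Z$. By Gaussian concentration, it falls more than $\delta nm$ below its mean with probability at most $\exp(-\delta^4nm/(2s))$.

Partition $\mathcal B$ into cells by rounding entries toward zero to multiples of $n^{-2}$. There are $\exp(O(nm\log n/\tau))$ cells.

Partition $\mathcal M$ in the same way with mesh $\tau^{-2}$. Each rounded matrix is $\tau^{-2}$ times an integer matrix of $\ell_1$ norm at most $3\tau^3m$. So there are at most $(2m^2s+1)^{3\tau^3m}$ cells.

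Both counts are $e^{o(nm)}$. Choose a representative in each nonempty cell. By a union bound, (7) holds for all pairs of representatives with high probability.

If $B$ and $B'$ share a cell, then $\tilde h_{B'}\le(1+2/(\delta n))\tilde h_B$, because every feasible $y$ has $\|y\|_1\le n/\delta$.

If $M$ and $M'$ share a cell, then $F=M-M'$ has $\|F\|_1\le6\tau m$ and $\|F\|_F^2\le12m/\tau$. Hence $\sum_j|F_j|=o(m)$. By (Z1), $|Zw|\le\sqrt n|w|+\sqrt\mu\|w\|_1$, so $\sum_j|ZF_j|=o(\sqrt n\,m)$.

Passing from representatives to arbitrary pairs therefore costs $o(nm)$ in (7). ∎

### B.4 Approximate Recovery

**Lemma 3.** *Let $0<\alpha<\alpha_*$ and $\varepsilon>0$. There is $\eta>0$ such that, with high probability, every frame $V\in\mathbb R^{d\times m}$ with*
$$\|V\|_1\le(\sqrt s+\eta)m,\qquad L(V)\le\eta nm$$
*satisfies $\min_Q\|V-UQ\|_1\le\varepsilon m$.*

*Proof.* Take $\delta$ small and $\eta=\delta^4$. Let $V'$ consist of the columns with $\|v_i\|_1\le\tau$, and $V''$ of the others. Then $V''$ has at most $2\sqrt s\,m/\tau=o(m)$ columns. Write $\sum'$ for sums over the columns of $V'$, and set
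$$M=(I-V'V'^{\mathsf T})U,\qquad p=\langle M,U\rangle=m-{\sum}'|w_i|^2\in[0,m].$$
We have $\|M\|_1\le m\sqrt s+\sum'\|v_i\|_1\|w_i\|_1\le3\tau m$. So the first $ms$ rows of $M$ form an element of $\mathcal M$. Also $\sum_{j\le ms}|M_j|\ge\sqrt s\,p$.

*Cost of $V''$.* Put $B_0=V''^{\mathsf T}X^{\mathsf T}$ and $R=(I-VV^{\mathsf T})X^{\mathsf T}$. Then
$$MZ^{\mathsf T}=V''B_0+R,\qquad \|R\|_F^2=L(V).$$
By (Z1),
$$\|B_0\|_F^2\le\|Z\|_F^2-{\sum}'|Zw_i|^2\le np+\mu m(1+\tau^2)\le nT^2,\qquad T:=\sqrt{p+\delta m}.$$
Thus $B=B_0/T$, padded with zero rows, lies in $\mathcal B$. For each row,
$$\tilde h_B(ZM_j)\le T\|V''_j\|_1+(\sqrt n/\delta)|R_j|.$$
The last terms sum over $j\le ms$ to at most $\sqrt s\,\delta nm$. Lemma 2 now gives $T\|V''\|_1\ge\kappa n\sqrt s\,T^2-C\delta nm$. Dividing by $T\ge\sqrt{\delta m}$,
$$\|V''\|_1\ge\kappa n\sqrt{sp}-C\sqrt\delta\,m. \tag{8}$$

*Cost of $V'$.* For $0\le z\le\sqrt s$ we have $\max(1,z)\ge1+(z^2-1)/(\sqrt s+1)$. Hence
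$$\|v_i\|_1\ge\max(1,\sqrt s|w_i|)\ge\sqrt s-\frac{s(1-|w_i|^2)}{\sqrt s+1}.$$
Put $x=\min(p/m,\,1-1/s)$. If $x=p/m$, sum this bound over $V'$. Otherwise sum the bound $\|v_i\|_1\ge1$. In both cases,
$$\|V'\|_1/m\ge\sqrt s-\frac{sx}{\sqrt s+1}-o(1). \tag{9}$$

*Comparison.* We have $\sqrt{p/m}\ge x/\sqrt{1-1/s}$ and $\sqrt{\alpha_*}=\kappa(\sqrt s+1)/\sqrt{s-1}$. Combining (8) and (9) yields
$$\eta\ \ge\ \frac{\|V\|_1}{m}-\sqrt s\ \ge\ \Big(\sqrt{\alpha_*/\alpha}-1\Big)\frac{sx}{\sqrt s+1}-C\sqrt\delta.$$
So $x\le C\sqrt\delta$. For small $\delta$ this means $p\le C\sqrt\delta\,m$.

*Matching the columns.* Since $2|w_i|^2\le2|w_i|\le\|w_i\|_\infty+\|w_i\|_1$, we get
$$\sum_i\|w_i\|_\infty\ge2(m-p)-(1+\eta)m\ge(1-C\sqrt\delta)m.$$
All but $C\sqrt\delta\,m$ columns therefore have $\|w_i\|_\infty>3/4$. By Bessel's inequality, these columns attain their maxima at distinct blocks. Extend this signed matching to a matrix $Q$. Then $\|V-UQ\|_F^2\le C\sqrt\delta\,m$.

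On the $ms$ nonzero positions of $UQ$, the $\ell_1$ error is at most $C\delta^{1/4}m$ by the Cauchy–Schwarz inequality. The bound on $\|V\|_1$ then leaves at most $C\delta^{1/4}m$ for the other positions. Choose $\delta$ small enough. ∎

### B.5 From Approximate to Exact Recovery

**Lemma 4.** *Fix $\varepsilon\in(0,1)$ and assume (Z3). If a frame satisfies $\|V-U\|_1\le\varepsilon m$, then $\max_i|Xv_i|^2\le C\varepsilon^{1/4}n^2$.*

*Proof.* Fix $i$ and let $\mathcal G=\{l\ne i:\|v_l-u_l\|_1\le\sqrt\varepsilon\}$. Its complement has at most $\sqrt\varepsilon\,m+1$ elements.

Let $F$ have rows $U^{\mathsf T}(v_l-u_l)$ for $l\in\mathcal G$. Its norm is at most $2$ on $\ell_2$ and at most $\sqrt\varepsilon$ on $\ell_\infty$. By the Riesz–Thorin theorem, its norm on $\ell_4$ is at most $\sqrt2\,\varepsilon^{1/4}$.

For a unit vector $x$, put $\zeta=Z^{\mathsf T}x$. By (Z3), $|\zeta|\le Cn$ and $|F\zeta|\le m^{1/4}\|F\zeta\|_4\le C\varepsilon^{1/4}n$. Bessel's inequality for $X^{\mathsf T}x=U\zeta$ gives
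$$\langle x,Xv_i\rangle^2\le|\zeta|^2-|\zeta_{\mathcal G}+F\zeta|^2\le(\sqrt\varepsilon\,m+1)^{1/2}\|\zeta\|_4^2+2|\zeta||F\zeta|\le C\varepsilon^{1/4}n^2.\qquad∎$$

**Lemma 5.** *Assume (Z1) and (Z2), and let $\lambda_0=n/(8\sqrt s)$. There is $c_0>0$ with the following property. If a frame satisfies $\max_i|Xv_i|^2\le c_0n^2$ and $\Phi_{\lambda_0}(V)\le\Phi_{\lambda_0}(U)$, then $V=UQ$ for some $Q$.*

*Proof.* Let $z_l$ be the columns of $Z$, and put $\chi(w)=|Zw|^2-\sum_l|z_l|^2w(l)^2$. We claim that
$$\chi(w_i)\le\tfrac n8\big(\|w_i\|_1-|w_i|\big). \tag{10}$$
Write $t=\|w_i\|_1$. If $t\le n^{1/3}$, then
$$\chi(w_i)\le\mu(t^2-|w_i|^2)\le2\mu n^{1/3}(t-|w_i|),$$
which gives (10). If $t>n^{1/3}$, it suffices to show $|Zw_i|^2\le nt/16$. For $t\le c_1n$ this follows from (Z2), provided $c_1$ is a small constant. For $t>c_1n$ it follows from the hypothesis with $c_0=c_1/16$.

Since $\sum_iw_i(l)^2\le1$ and $|z_l|^2\ge n/2$,
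$$L(V)=\sum_l|z_l|^2\Big(1-\sum_iw_i(l)^2\Big)-\sum_i\chi(w_i)\ge\sum_i\Big[\tfrac n2(1-|w_i|^2)-\chi(w_i)\Big].$$
Also $\lambda_0(\|V\|_1-\|U\|_1)\ge\frac n8\sum_i(\|w_i\|_1-1)$. With (10) and $1-|w_i|\le1-|w_i|^2$, this gives
$$0\ge\Phi_{\lambda_0}(V)-\Phi_{\lambda_0}(U)\ge\sum_i\Big[\tfrac n8(1-|w_i|^2)+\tfrac n{16}\big(\|w_i\|_1-|w_i|\big)\Big].$$
So every $w_i$ is a signed coordinate vector, and every $v_i$ equals some $\pm u_l$. ∎

*Proof of Theorem 1(i).* Let $V$ be a minimizer with $\lambda\le cn$ and $c\le1/(8\sqrt s)$. Since $\Phi_\lambda(V)\le\Phi_\lambda(U)=\lambda m\sqrt s$,
$$\|V\|_1\le m\sqrt s,\qquad L(V)\le2c\sqrt s\,nm.$$
The first bound and $\lambda\le\lambda_0$ give $\Phi_{\lambda_0}(V)\le\Phi_{\lambda_0}(U)$.

If $\alpha>0$ and $c$ is small, Lemmas 3 and 4 give $\max_i|Xv_i|^2\le c_0n^2$. If $\alpha=0$, this bound follows from (Z3). Lemma 5 now gives $V=UQ$. All matrices $UQ$ have the same objective value, so all are minimizers. ∎

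*Proof of Theorem 1(ii).* For the data $X+\Xi$, the loss of $U$ is at most $c^2nm$. A minimizer therefore has $\|V\|_1\le(\sqrt s+c/2)m$, and its loss is at most $(c^2+2c\sqrt s)nm$. Its loss for $X$ is then at most $(4c^2+4c\sqrt s)nm$. For small $c$, apply Lemma 3 with $\varepsilon/2$ and use $\|V-UQ\|_F^2\le2\|V-UQ\|_1$. ∎

## Appendix C: Proofs for Section 4.3

Limits and order symbols are in probability. Put $\nu=\kappa\,\mathbb E\operatorname{tr}D$, so that $\|A\|_1=(\nu+o(1))\sqrt k$.

### C.1 Proof of Theorem 2

*Step 1: a competitor.* Let $A_0$ be $A$ with its first $r-q$ rows set to zero, and put
$$V_0=\big[A_0(A_0^{\mathsf T}A_0)^{-1/2},\,e_1,\dots,e_{r-q}\big].$$
This frame spans the columns of $A$, and $\|V_0\|_1=r+(\nu+o(1))\sqrt k$. Comparing a minimizer $V$ with $V_0$ gives
$$\tfrac12\|(I-VV^{\mathsf T})A\Theta^{1/2}\|_F^2+(\lambda-\omega/2)\|V\|_1\le(\lambda+\omega/2)\|V_0\|_1.$$
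The hypotheses and $\|V\|_1\ge r$ imply
$$\sum_i(\|v_i\|_1-1)\le(\nu+o(1))\sqrt k,\qquad\|(I-VV^{\mathsf T})A\|_F^2=O(\lambda\sqrt k)\to0. \tag{11}$$

*Step 2: removing the sparse columns.* Let $\tau=(k/r)^{1/4}\to\infty$. Let $V'$ consist of the columns with $\|v_i\|_1\le\tau$, and $V''$ of the others. By (11), $\|V''\|_1\le(\nu+o(1))\sqrt k$.

The rows of $A$ with $|a_j|^2>\tau$ have total squared norm $o(1)$. The other rows form a matrix $\bar A$ with $\|V'^{\mathsf T}\bar A\|_F^2\le r\tau^3/k=1/\tau$. Thus $\|V'^{\mathsf T}A\|_F\to0$. With $B_0=V''^{\mathsf T}A$, we obtain
$$A=V''B_0+R,\qquad\|R\|_F\to0,\qquad B_0^{\mathsf T}B_0\to I.$$

*Step 3: applying Lemma 1.* Fix a small $\delta>0$. Let $B$ be $(1-\delta)B_0$ stacked on
$$\Gamma=\big(I-(1-\delta)^2B_0^{\mathsf T}B_0\big)^{1/2}.$$
With high probability $\delta I\preceq\Gamma^2\preceq3\delta I$. Then $B$ is a frame and $h_B$ is $\sqrt{q/\delta}$-Lipschitz. Applying (2) to each row gives
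$$\frac1k\sum_{j\le k}h_B(a_j)\le\frac{\|V''\|_1}{(1-\delta)\sqrt k}+\sqrt{q/\delta}\,\|R\|_F\le\frac{\nu}{1-\delta}+o(1).$$
The empirical law of the $a_j$ converges to the law of $Dg$ in the Wasserstein-1 distance. So the left side equals $\mathbb E_{D,g}h_B(Dg)+o(1)$, uniformly over all $B$ with this Lipschitz bound.

Let $\mathcal S$ be the family of sets that belong to $\mathcal S(D)$ with positive probability. Averaging (3) over $D$ gives, with high probability,
$$\Delta(B^S)\le C\delta\qquad(S\in\mathcal S), \tag{12}$$
where $C$ depends only on the law of $D$.

*Step 4: identifying the columns.* By the assumptions on $D$, the family $\mathcal S$ covers $\{1,\dots,q\}$, and for $i\ne i'$ some $S\in\mathcal S$ contains exactly one of them. The rows of $B$ have norm at most one, so for this $S$,
$$\sum_lB_{li}^2B_{li'}^2\le\Delta(B^S)\le C\delta.$$
Now fix $i$ and take $S\in\mathcal S$ containing it. Then
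$$1-\max_lB_{li}^2\le\sum_lB_{li}^2(1-B_{li}^2)\le\Delta(B^S)+\sum_{i'\in S\setminus\{i\}}\sum_lB_{li}^2B_{li'}^2\le C\delta.$$
For small $\delta$ the largest entry does not lie in $\Gamma$. Hence some column $v$ of $V$ has $\langle v,Ae_i\rangle^2\ge1-C\delta$.

Since $\delta$ is arbitrary and $A^{\mathsf T}A\to I$, these columns are distinct. After a signed permutation, $|v_i-Ae_i|\to0$ for $i\le q$. Bessel's inequality gives $\sum_{i>q}|A^{\mathsf T}v_i|^2\to0$.

By the Cauchy–Schwarz inequality, $v_i-Ae_i$ has $\ell_1$ norm $o(\sqrt k)$ on the first $k$ coordinates. These coordinates of $v_1,\dots,v_q$ therefore use all but $o(\sqrt k)$ of the budget in (11). Both $\ell_1$ statements follow.

Finally, $|v_i^{\mathsf T}Ev_i|\le\omega\|v_i\|_1=O(\omega\sqrt k)\to0$ uniformly in $i$. This gives the limits of $\sigma_i^2$. ∎

### C.2 Proof of Corollary 1

Put $\mathrm{sc}_j^*=\sum_{i\le q}(\sigma_0^2+\theta_i)^{1/2}|A_{ji}|$. Theorem 2 and $r=o(\sqrt k)$ give $\sum_j|\mathrm{sc}_j-\mathrm{sc}_j^*|=o(\sqrt k)$.

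Fix $\varepsilon>0$. Only $o(k)$ zero rows have score above $\varepsilon/\sqrt k$. At most $(p_\varepsilon+o(1))k$ nonzero rows have score at or below this level, where $p_\varepsilon=\mathbb P(0<\sqrt k\,\mathrm{sc}^*_1\le2\varepsilon)$.

Pair each selected zero row with an omitted nonzero row. The former scores at least as high as the latter, so every pair contains a row of one of the two kinds above. Since $p_\varepsilon\to0$ as $\varepsilon\to0$, the claim follows. ∎

### C.3 The Bound on $\omega$

Condition on $A$, and note that $\|\Sigma\|=O(1)$. Put $\ell_t=t\log(ed/t)$. Bernstein's inequality and a union bound over supports and nets [18] show that, with high probability,
$$|x^{\mathsf T}Ey|\le C\big(\sqrt{\ell_t/n}+\ell_t/n\big)$$
for all $t\le d$ and all $t$-sparse $x,y$ in the unit ball.

A unit vector $v$ lies in twice the convex hull of such vectors when $t=\lceil\|v\|_1^2\rceil$ [12, Lemma 3.1]. Divide the resulting bound on $|v^{\mathsf T}Ev|$ by $\|v\|_1\ge\sqrt{t/2}$, and use $\ell_t/\sqrt t\le2\sqrt d$. ∎
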